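\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ham}{\mathsf{H}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\hn}{\hat n}
\newcommand{\hz}{\hat z}
\newcommand{\hG}{\widehat G}
\newcommand{\hB}{\widehat B}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }

\title{\Large\bf The minimax risk of clustering in the dynamic stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
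\maketitle

\begin{abstract}
We consider a Dynamic Stochastic Block Model (DSBM) on $n$ nodes in which at most $s$ nodes change class at each step, and ask how many nodes must be misclassified at a given time. We refine a spectral pilot by sequential tests that run backwards in time, so that every node selects its own window. The procedure takes polynomial time and does not use $s$. Up to logarithmic factors, its error is at most the square of the bound of Pensky and Zhang, and it requires neither smooth connection probabilities nor logarithmic degrees. A lower bound of the same form holds for any number of classes and any class sizes. For a fixed number of classes we find the minimax risk up to a factor $1+o(1)$. If $D$ is the Kullback--Leibler information that one snapshot carries about one node, the risk is $(s/D)\log(nD/s)$ in sparse networks and follows a staircase when $D$ is of order $\log(n/s)$.

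\vspace{2mm}\noindent{\bf AMS Subject Classification}: Primary: 62C20. Secondary: 62H30, 62L10, 05C80.
\end{abstract}

\section{Introduction}

Social and biological networks are often recorded repeatedly while their communities drift. A single snapshot may be too sparse to reveal the communities, and old snapshots describe memberships that are out of date. This paper determines the clustering error that these two difficulties force.

We observe adjacency matrices $A_1,\ldots,A_T$ of undirected graphs on $n$ nodes. At time $u$, node $i$ has a label $z_u(i)\in\{1,\ldots,K\}$. The entries $A_u(i,j)$, $i<j$, $1\le u\le T$, are independent Bernoulli variables with means $B_u(z_u(i),z_u(j))$, and the diagonals are zero. The labels are deterministic, and at most $s$ of them change at each step. The goal is to recover $z_t$ at a given time $t$.

For one snapshot, spectral clustering was analyzed by Lei and Rinaldo \cite{LR}. The minimax exponent was found by Zhang and Zhou \cite{ZZ} and attained in polynomial time by Gao et al.\ \cite{GMZZ}. Paul and Chen \cite{PC} treated layers with common labels. Chen, Liu and Ma \cite{CLM} found sharp exponents when the layers are independent perturbations of one labeling. Ghasemian et al.\ \cite{Gh} and Lin and Lei \cite{LL} studied labels that switch at random.

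The model above is that of Pensky and Zhang \cite{PZ}, who apply spectral clustering to a kernel average of the snapshots. Let the connection probabilities be at most $\alpha$ and let the class sizes lie between $n_{\min}$ and $n_{\max}$. Suppose that $\alpha\gtrsim\log n/n$ and that $B_u/\alpha$ is well conditioned, positive definite and $\beta$-H\"older in time. Their main theorem bounds the proportion of errors in each class by a multiple of
\begin{equation}\label{pz}
\frac{Kn}{\alpha n_{\min}^2}\,\min\Big\{1,\ \Big(\frac{n\alpha}{T^{2\beta}}\Big)^{\frac1{2\beta+1}}+\sqrt{\frac{\alpha n_{\max}s}{n}}\Big\}.
\end{equation}
Put $d=\alpha n_{\min}$ and $\epsilon=s/n$. For fixed $K$, balanced classes and large $T$, this is of order $\min(1/d,\sqrt{\epsilon/d})$. Keriven and Vaiter \cite{KV} obtained the same rate, for constant $B_u$, under the weaker condition $d\gtrsim\min(\log n,\epsilon\log^2n)$. Theirs is the best published guarantee for this model that we know of.

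We show that, in the same situation and for all $d\ge C\epsilon$, the optimal proportion of errors is
\[
\asymp\frac{\epsilon}{d}\log\frac d\epsilon\quad\text{if } d\le c\log\frac d\epsilon,
\qquad\qquad \epsilon\, e^{-\Theta(d)}\quad\text{if } d\ge C\log\frac d\epsilon .
\]
For example, with bounded degrees and $s=\sqrt n$, the bound on the number of errors drops from $n^{3/4}$ to $\sqrt n\log n$. Theorems \ref{th:upper} and \ref{th:lower} give non-asymptotic upper and lower bounds that allow growing $K$, unbalanced classes and non-smooth $B_u$. Theorems \ref{th:sharp} and \ref{th:crit} give the minimax risk itself, including its constant, for fixed $K$. The gain comes from letting the window depend on the node. The logarithm is forced by short visits to another class, staggered in time so that the limit of $s$ switches is respected.

Several of our tools are borrowed. Refining a spectral pilot and splitting the edges are standard \cite{ABH,GMZZ}. Our tests descend from those of Wald \cite{Wald} and Armitage \cite{Arm}, and Lepskii's method \cite{Lep} was already used in \cite{PZ}. Risks of the form $\epsilon\log(1/\epsilon)/D$ are classical in sequential testing \cite{Ch} and in filtering a single slowly switching Markov chain \cite{KZ}; see \cite{KN} for recent work on clustering in Gaussian hidden Markov models. Priors that hide one signal in each block of coordinates are familiar from variable selection \cite{BMNT}.

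Section \ref{s:not} lists the assumptions. Sections \ref{s:pilot} and \ref{s:seq} describe the two stages of the procedure. Section \ref{s:err} bounds its error, and Section \ref{s:mm} studies the minimax risk. Section \ref{s:disc} discusses what remains open. All proofs are in the Appendix.

\section{Notations and assumptions}\label{s:not}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms, $\lambda_j$ for the $j$-th largest eigenvalue, and $\Ham$ for the Hamming distance. The relation $a_n\sim b_n$ means $a_n/b_n\to1$. Let $K\ge2$, $G_{u,k}=\{i:z_u(i)=k\}$ and $n_u(k)=|G_{u,k}|$, and let $n_{\min}$, $n_{\max}$ be the extreme values of $n_u(k)$ over $u$ and $k$. The loss of an estimator $\hz$ is
\[
\Err_t=\min_\sigma\Ham(\sigma\circ\hz,z_t),
\]
where $\sigma$ ranges over the permutations of the labels. The overall and worst-class relative errors of \cite{PZ} satisfy $R_t=2\Err_t/n$ and $\tilde R_t\le2\Err_t/n_{\min}$. We use the following assumptions.

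\medskip
{\bf (A1).} $\|B_u-B_{u'}\|_\infty\le C_\beta\,\alpha\,(|u-u'|/T)^\beta$ for fixed $C_\beta$ and $\beta\in(0,1]$.

{\bf (A2).} $\Ham(z_u,z_{u+1})\le s$ for all $u$, where $1\le s\le n$ is an integer.

{\bf (A3).} $\|B_u\|_\infty\le\alpha\le1$, and the eigenvalues of $B_u$ lie in $[\alpha/C_\lambda,C_\lambda\alpha]$ for a fixed $C_\lambda$.

{\bf (A4).} $c_0\alpha\le B_u(k,l)\le1-c_0$ for a fixed $c_0>0$.
\medskip

For $s\ge1$, assumptions (A1)--(A3) follow from those of \cite{PZ} after rescaling $\alpha$ by a constant. Assumptions (A1) and (A4) are needed only for Theorems \ref{th:sharp} and \ref{th:crit}. As in the main theorem of \cite{PZ}, $K$ and $\alpha$ are known. Define
\[
d=\alpha n_{\min},\qquad L_0=\log\frac{n_{\min}d}{s},\qquad
\Gamma=\frac{Kn}{\alpha n_{\min}^2}\min\Big\{1,\ \frac1T+\sqrt{\frac{\alpha n_{\max}s}{n}}\Big\}.
\]
If $n\alpha\ge1$, then $\Gamma$ is at most \eqref{pz} for every $\beta>0$.

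We fix $\tau>0$. The procedure has one tuning constant $\eta>0$, which is taken sufficiently small in terms of $\tau$ and $C_\lambda$. The letters $c,C$ denote positive constants that may change from line to line. Outside Theorems \ref{th:sharp} and \ref{th:crit} they depend only on $\eta,\tau,C_\lambda$. Our only requirement on the signal is
\begin{equation}\label{stand}
n\ge C,\qquad \Gamma\le c,
\end{equation}
with $C$ large and $c$ small enough. For fixed $K$ and balanced classes, $\Gamma$ is small exactly when $Td$ and $nd/s$ are large.

\section{The spectral pilot and its error}\label{s:pilot}

Fix $t$. For $1\le m\le M=\min(T,n)$, let $J_m=\{t-m+1,\ldots,t\}$ if $m\le t$, and $J_m=\{1,\ldots,m\}$ otherwise. Give each pair $(u,\{i,j\})$, independently, the color $1$, $2$ or $3$ with probabilities $\eta$, $\eta$ and $1-2\eta$. Let $A_u^{(\iota)}$ be $A_u$ with all entries not of color $\iota$ set to zero, and let $S_m^{(\iota)}=\sum_{u\in J_m}A_u^{(\iota)}$.

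Put $\nu_r=n\alpha r$. Let $\widetilde S_r$ be $S_r^{(1)}$ with every row and column whose sum exceeds $20\nu_r$ set to zero, and let
\begin{equation}\label{rhat}
\hat r=\min\{r\le M:\ \nu_r\ge1,\ \lambda_K(\widetilde S_r)\ge\eta^{-1}\sqrt{K\nu_r}\}.
\end{equation}
Apply a $9$-approximate $k$-means algorithm to the rows of the matrix of the top $K$ eigenvectors of $\widetilde S_{\hat r}$. This takes polynomial time \cite{ANSW}. Denote the clusters by $\hG_1,\ldots,\hG_K$, their sizes by $\hn_a$, and the smallest size by $\hn_{\min}$. If $\hat r$ does not exist or a cluster is empty, the procedure returns an arbitrary labeling.

\begin{lemma}\label{l:pilot}
Under (A2), (A3) and \eqref{stand}, with probability at least $1-n^{-\tau-2}$ the clusters can be numbered so that
\begin{equation}\label{pilot}
|\hG_a\triangle G_{t,a}|\le\eta\,n_t(a),\qquad a=1,\ldots,K.
\end{equation}
\end{lemma}

We use this numbering in the analysis. Only constant accuracy is required of the pilot, so its window need not depend on $s$.

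\section{Sequential testing of the memberships}\label{s:seq}

\subsection{Construction of the tests}

The second color is used to estimate the connection probabilities and the third to count neighbors:
\[
\hB_m(l,a)=\min\Big\{\alpha,\ \frac1{\eta m\hn_l\hn_a}\sum_{i\in\hG_l}\sum_{j\in\hG_a}S^{(2)}_m(i,j)\Big\},\qquad
X_m(i,a)=\sum_{j\in\hG_a}S_m^{(3)}(i,j).
\]
Let $\varphi(v,p)=\log(1-p+pe^v)$. For $w\in\mathbb R^K$ put $\omega(w)=\alpha\sum_a\hn_a(e^{|w_a|}-1)$ and
\[
Y_m(i,l,w)=\sum_a\big[w_aX_m(i,a)-m\hn_a\varphi(w_a,\hB_m(l,a))\big]-\sqrt\eta\,m\,\omega(w).
\]
The last term compensates for the errors of the pilot. Given a finite set $\W$ of weight vectors, the evidence against label $l$ for node $i$ is
\[
Z_m(i,l)=\max_{m'\le m}\ \max_{w\in\W}Y_{m'}(i,l,w)-\log(e|\W|).
\]
With $\mathbf e_k$ the coordinate vectors, we use one of the two sets
\[
\W_0=\{\eta\hn_{\min}(\mathbf e_k/\hn_k-\mathbf e_l/\hn_l):k\ne l\},\qquad
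\W_1=\W_0\cup\big(\eta\mathbb Z\cap[-1/\eta,1/\eta]\big)^K .
\]
The second is used only when $K$ is fixed and $n$ is so large that $Ke^{1/\eta}\le n^{1/4}$.

At level $b$, node $i$ stops at the first $m$ for which at most one label has $Z_m(i,l)<b$, or at $m=M$ if there is no such $m$. Its estimated label $\hz^b(i)$ is a minimizer of $Z_m(i,\cdot)$ at that moment.

\subsection{Testing error}

Let $m_0=\min(T,1+\lfloor\eta n_{\min}/s\rfloor)$. The \emph{age} $m(i)$ of node $i$ is the largest $m\le m_0$ such that its label is constant on $J_m$. Put
\[
\bar B_m=\frac1m\sum_{u\in J_m}B_u,\qquad \Lambda_m(l,w)=m\sum_a\hn_a\varphi(w_a,\bar B_m(l,a)).
\]
Let $\G$ be the $\sigma$-field generated by the colors and by the entries of colors $1$ and $2$. We write $\PP_\G$ and $\E_\G$ for conditioning on it.

\begin{lemma}\label{l:test}
Under (A2), (A3) and \eqref{stand}, there is an event $\Omega\in\G$ of probability at least $1-2n^{-\tau-2}$ on which \eqref{pilot} and the following bounds hold. For every node $i$, with $k=z_t(i)$, and all $b\ge1$, $m\le m(i)$, $l\ne k$, $w\in\W$ and $\theta\in(0,1]$,
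\begin{align}
\PP_\G\{Z_m(i,k)\ge b\}&\le e^{-b},\label{type1}\\
\PP_\G\{Z_m(i,l)<b\}&\le e^2|\W|\exp\{\theta b+\theta\Lambda_m(l,w)+\Lambda_m(k,-\theta w)+2\theta\sqrt\eta\,m\,\omega(w)\}.\label{type2}
\end{align}
\end{lemma}

Define the numbers of false rejections and of undecided nodes by
\[
F(b)=\#\{i:Z_{m(i)}(i,z_t(i))\ge b\},\qquad
U(b)=\#\{i:\min_{l\ne z_t(i)}Z_{m(i)}(i,l)<b\}.
\]
Since $Z_m$ is nondecreasing in $m$, a node counted in neither stops by time $m(i)$ with the correct label. Hence
\begin{equation}\label{dec}
\Ham(\hz^b,z_t)\le F(b)+U(b).
\end{equation}
By (A2), at most $s$ nodes have any given age $m<m_0$. Suppose that $q_m$ bounds $\PP_\G\{\min_{l\ne z_t(i)}Z_m(i,l)<b\}$ for all nodes of age at least $m$. Then
\begin{equation}\label{age}
\E_\G U(b)\le s\sum_{1\le m<m'}q_m+nq_{m'}\qquad\text{for every }1\le m'\le m_0.
\end{equation}

\subsection{Adaptive choice of the level}

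The count $F(b)$ decreases in $b$ and has a known bound, while $U(b)$ increases and depends on $s$. This suggests Lepskii's method in the Hamming distance. Let $\kappa(b)=8bne^{-b}$, $b_{\max}=\lceil\log^2n\rceil$ and
\begin{equation}\label{bhat}
\hat b=\max\{b\in\{1,\ldots,b_{\max}\}:\ \Ham(\hz^b,\hz^{b'})\le4\kappa(b')/\eta\ \text{ for }b'=1,\ldots,b-1\}.
\end{equation}

\medskip\noindent{\bf Algorithm 1.} {\it Input:} $A_1,\ldots,A_T$, $t$, $K$, $\alpha$, $\eta$.
\begin{enumerate}\itemsep0pt
\item Color the entries and compute the pilot clusters with the window \eqref{rhat}.
\item Compute $\hz^b$ for $b=1,\ldots,b_{\max}$.
\item Return $\hz^{\hat b}$, with $\hat b$ given by \eqref{bhat}.
\end{enumerate}

\begin{lemma}\label{l:lep}
On $\Omega$, for every integer $b\ge1$, Algorithm 1 satisfies
\[
\Err_t\le(1+\eta)U(b)+5\kappa(b)/\eta+\Xi,
\]
where $\E_\G\Xi\le C(\log n)^{-1/2}$ and $\PP_\G(\Xi>C\log n)\le n^{-\tau-1}$.
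\end{lemma}

The factor $1+\eta$ in front of $U(b)$ will let the adaptive procedure approach the exact minimax constant.

\section{The clustering error}\label{s:err}

\begin{theorem}\label{th:upper}
Let (A2), (A3) and \eqref{stand} hold, and run Algorithm 1 with $\W_0$. Put
\begin{equation}\label{Delta}
\Delta=s\Big\lfloor\frac{CL_0}{d}\Big\rfloor+s\,e^{-cd}+n_{\min}e^{-cTd}.
\end{equation}
Then, for every $t$,
\[
\E\,\Err_t\le C\Delta+C(\log n)^{-1/2},\qquad
\PP\{\Err_t\le C(\Delta+\log n)\}\ge1-n^{-\tau}.
\]
If $d\ge C\log n$, then $\Err_t=0$ with probability at least $1-n^{-\tau}$.
\end{theorem}

The following consequence is weaker, but can be compared directly with \eqref{pz}.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th:upper}, with probability at least $1-n^{-\tau}$,
\[
\tilde R_t\le C\,\Gamma^2\log^2(1/\Gamma),\qquad R_t\le C\,\frac{n_{\min}}n\,\Gamma^2\log^2(1/\Gamma).
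\]
If $T\le n^{\tau_1}$, these bounds hold for all $t$ at once with probability at least $1-n^{-(\tau-\tau_1)}$.
\end{corollary}

\begin{remark}[Sparsity and smoothness]
The matrices $B_u$ may vary arbitrarily subject to (A3), and the expected degrees may tend to zero. For fixed $K$ and balanced classes, the proportion of errors vanishes as soon as $Td\to\infty$ and $nd/s\to\infty$. The second condition says that a snapshot has many more edges than there are switches per step.
\end{remark}

\section{The minimax risk}\label{s:mm}

For given $B_1,\ldots,B_T$ and a set $\Z$ of label sequences, let $\R_t(\Z)=\inf_{\hz}\sup_{\Z}\E\,\Err_t$. The infimum is over all randomized estimators. They may use all $T$ snapshots and know $s$ and the matrices $B_u$. We first show that each term of \eqref{Delta} is needed, up to the values of the constants.

\begin{theorem}\label{th:lower}
Let $z^0$ be any labeling with $K$ classes whose smallest class has size $n_0\ge3s$. Let $\Z$ consist of the sequences that satisfy (A2) and $\Ham(z_u,z^0)\le n_0/3$ for all $u$. Let $0<\alpha\le1$, define $d$ and $L_0$ with $n_0$ in place of $n_{\min}$, and assume $L_0\ge32$. Then there is a constant sequence $B_u=B$ satisfying (A3) with $C_\lambda=11$ such that, for all $t$ and $T$,
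\[
\R_t(\Z)\ge\max\Big\{\frac s2\Big\lfloor\frac{L_0}{8d}\Big\rfloor,\ \ \frac s4e^{-d},\ \ \frac14\Big\lfloor\frac{n_0}3\Big\rfloor e^{-Td}\Big\}.
\]
\end{theorem}

We turn to exact asymptotics. Fix $K$ and positive proportions $\pi_1,\ldots,\pi_K$ that sum to one. Let $n\to\infty$, with $s,t,T,\alpha$ and $B_u$ depending on $n$. With $\mathrm{kl}$ the Kullback--Leibler divergence between Bernoulli laws, put
\[
D_{kl}=n\sum_a\pi_a\,\mathrm{kl}\big(B_t(k,a),B_t(l,a)\big),\qquad D=\min_{k\ne l}D_{kl},\qquad L=\log\frac{nD}s,\qquad h=\frac LD.
\]
Thus $h$ is the number of snapshots needed to collect evidence $L$. We assume (A1), (A3), (A4) and
\begin{equation}\label{asy}
L\to\infty,\qquad T/h\to\infty,\qquad h\to h_0\in(0,\infty].
\end{equation}
Since $sh/n=Le^{-L}$, the number $\zeta=\sqrt{s\max(1,h)/n}$ tends to zero. Let $\Z_\pi$ consist of the sequences that satisfy (A2) and $|n_u(a)-\pi_an|\le\zeta n$ for all $u,a$.

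\begin{theorem}\label{th:sharp}
Under these assumptions,
\[
\R_t(\Z_\pi)\sim\begin{cases}\dfrac sD\log\dfrac{nD}s,& h_0=\infty,\\[2mm]
s\lfloor h_0\rfloor,& 1<h_0<\infty,\ h_0\notin\mathbb N.\end{cases}
\]
In both cases, for every $\delta>0$ and every sufficiently small $\eta$, Algorithm 1 with $\W_1$ satisfies $\sup_{\Z_\pi}\E\,\Err_t\le(1+\delta)\R_t(\Z_\pi)$ for all large $n$.
\end{theorem}

\begin{remark}[Future snapshots]
If $t/h\to\infty$, we may run Algorithm 1 on $A_1,\ldots,A_t$ alone and obtain the same bound. So, in the cases of Theorem \ref{th:sharp}, future snapshots do not even improve the constant. This differs from a slowly switching Markov chain, where future observations remove the logarithm \cite{KZ,SAD}.
\end{remark}

The next theorem covers the remaining values of $h_0$. Let $\mu(k,a)=n\pi_aB_t(k,a)$, and let $Q_k$ be the law of $K$ independent Poisson variables with means $\mu(k,a)$. We write $Q_kf$ for the expectation of $f$ under $Q_k$. Put $\sigma_{kl}^2=\sum_a\mu(k,a)\log^2[\mu(k,a)/\mu(l,a)]$, and let $\Phi$ be the standard normal distribution function.

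\begin{theorem}\label{th:crit}
Assume in addition that $\min(t,T-t)\to\infty$ and $T^\beta/D\to\infty$.

(a) If $h_0=m\ge2$ is an integer, then
\[
\R_t(\Z_\pi)\sim s\max(m-1,\,mp),\qquad p=\max_{k\ne l}\Phi\Big(\frac{L-mD_{kl}}{\sqrt m\,\sigma_{kl}}\Big).
\]

(b) If $h_0\le1$ and $s\to\infty$, then
\[
\R_t(\Z_\pi)\sim\V:=\min_{\phi_1,\ldots,\phi_K}\Big\{n\sum_l\pi_l\,Q_l\phi_l+s\max_{k\ne l}Q_k(1-\phi_l)\Big\},
\]
where the minimum is over tests $\phi_l:\{0,1,\ldots\}^K\to[0,1]$.
\end{theorem}

\section{Discussion}\label{s:disc}

In sparse networks the minimax risk has a simple interpretation. A visit to another class that lasts fewer than $h$ steps cannot be located among the nodes that do not move, and (A2) allows about $sh$ such visits to be in progress at once. To first order, no other errors are necessary.

The results have some limits. The estimators in Theorem \ref{th:crit} use $s$ and $L$, and we do not claim that those constants can be attained adaptively. When $h\to0$, or when $s$ is bounded and $h_0\le1$, we have only the bounds of Theorems \ref{th:upper} and \ref{th:lower}. We have not treated $s=0$ separately, since that is the multilayer model of \cite{PC}. Finally, for growing $K$, condition \eqref{stand} comes from the spectral pilot and may not be necessary.

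\section{Appendix}

\subsection{Proofs of the main statements}

We need two auxiliary lemmas, which are proved in Section \ref{s:aux}. For a result of the same kind as the first, see \cite{CLM}.

\begin{lemma}\label{l:conc}
There is $C_0=C_0(\tau)$ such that, for large $n$ and each $r\le M$ with $\nu_r\ge1$, one has $\|\widetilde S_r-\E S_r^{(1)}\|\le C_0\sqrt{\nu_r}$ with probability at least $1-n^{-\tau-3}$.
\end{lemma}

\begin{lemma}\label{l:low}
Let $z^0$ have smallest class size $n_0$, and let $1\le N\le n_0/3$.

(i) Every estimator $\hz$ can be turned into an estimator $\hz'$ such that $\Ham(\hz',z_t)\le\Err_t(\hz)$ whenever $\Ham(z_t,z^0)\le N$.

(ii) Fix $k\ne l$, time intervals $I_1,\ldots,I_N$ containing $t$, and $N$ disjoint groups of $g=\lfloor n_0/N\rfloor$ nodes of class $l$. Let $\Z_0$ consist of the sequences that equal $z^0$ except that, for each $j$, at most one node of group $j$ visits class $k$ during $I_j$. Let $(P_0,P_1)$ range over the pairs of laws of the data for which $P_1$ is obtained from $P_0$ by adding one visit, and let $\LL=\log(dP_1/dP_0)$. Then, for every real $\xi$,
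\[
\R_t(\Z_0)\ge N\big\{\min P_1(\LL\le\xi)-e^\xi/g\big\},\qquad
\R_t(\Z_0)\ge\frac N4\exp(-\max\E_{P_1}\LL).
\]
\end{lemma}

We apply (ii) to the \emph{staggered family of length $m$}. It consists of $s$ copies of each of the intervals
\[
\{t-m+j,\ldots,t+j-1\}\cap\{1,\ldots,T\},\qquad j=1,\ldots,m,
\]
so that $N=sm$. Each time step is the entry or exit of at most one of these $m$ intervals. Hence (A2) holds on $\Z_0$.

We also record some consequences of \eqref{stand}. Put
\[
x=e^{L_0}=\frac{n_{\min}d}s,\qquad y=\frac{Kn}{n_{\min}}\ge K^2,\qquad\gamma=\frac yd,\qquad\rho=\sqrt{\frac{\alpha n_{\max}s}n},
\]
so that $\Gamma=\gamma\min(1,1/T+\rho)$. We have $\gamma^2\rho^2=y^2n_{\max}/(xn)\ge y/x$. Therefore
\begin{equation}\label{cons}
\text{either } d=y/\Gamma\ \text{ or }\ x\ge y/\Gamma^2;\qquad\text{in both cases } Td\ge y/\Gamma,\quad x\ge1/\Gamma .
\end{equation}
For the last inequality in the first case, note that then $x=Kn/(s\Gamma)$. Also $\gamma\ge n/n_{\min}^2$ and $\gamma^2\rho^2\ge K^2nn_{\max}/n_{\min}^4\ge n^2/n_{\min}^4$, so $n_{\min}\ge\sqrt n$.

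\pf{Lemma \ref{l:pilot}}
Let $A=4C_\lambda^2\eta^{-4}$ and $r_0=\lceil A\gamma\rceil$. We may assume $\Gamma\le1/(2A)$. If $r_0>1$, then $\gamma>1/A>\Gamma$, so $\Gamma=\gamma(1/T+\rho)$ and $r_0(1/T+\rho)\le2A\Gamma\le1$. In this case $r_0\le T$, $r_0\rho\le1$ and
\[
r_0\le\frac1{\gamma\rho^2}=\frac{n_{\min}^2}{Kn_{\max}s}\le n.
\]
Thus in all cases $r_0\le M$, $\nu_{r_0}\ge n\alpha\gamma\ge1$, and $\sqrt{r(r-1)}\,\rho\le1$ for $r\le r_0$.

Let $\Theta_u$ be the $n\times K$ membership matrix at time $u$, and put $\Pi_r=\eta r\,\Theta_t\bar B_r\Theta_t^\top$. This matrix is positive semidefinite and has the same column space as $\Theta_t$. Moreover $\lambda_K(\Pi_r)\ge\eta rd/C_\lambda$. For $u\in J_r$ we have $\|\Theta_u\|\le\sqrt{n_{\max}}$ and $\|\Theta_u-\Theta_t\|_F\le\sqrt{2(r-1)s}$. Taking the zero diagonal into account,
\[
\|\E S_r^{(1)}-\Pi_r\|\le r\alpha+3C_\lambda\eta r\alpha\sqrt{n_{\max}(r-1)s}
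\le\big(1+3C_\lambda\eta\sqrt{r(r-1)}\,\rho\big)\sqrt{\nu_r}.
\]
By Lemma \ref{l:conc}, with probability at least $1-n^{-\tau-2}$ we have $\|\widetilde S_r-\Pi_r\|\le C_1\sqrt{\nu_r}$ for all $r\le r_0$ with $\nu_r\ge1$, where $C_1=C_0+2$. The choice of $A$ gives $\lambda_K(\Pi_{r_0})\ge2\eta^{-1}\sqrt{K\nu_{r_0}}$. If $\eta\le1/(2C_1)$, Weyl's inequality shows that $\hat r\le r_0$ and that $\lambda_K(\Pi_{\hat r})\ge(2\eta)^{-1}\sqrt{K\nu_{\hat r}}$.

Let $\widehat V$ be the matrix of computed eigenvectors. By the Davis--Kahan theorem \cite[Theorem 2]{YWS}, some orthonormal basis $V$ of the column space of $\Theta_t$ satisfies
\[
\|\widehat V-V\|_F\le\frac{2\sqrt{2K}\,\|\widetilde S_{\hat r}-\Pi_{\hat r}\|}{\lambda_K(\Pi_{\hat r})}\le4\sqrt2\,C_1\eta.
\]
The rows of $V$ in class $k$ equal one vector $v_k$. These vectors are orthogonal, and $\|v_k\|^2=1/n_t(k)$. Let $\bar V$ be the $k$-means fit. Then $\|\bar V-\widehat V\|_F\le3\|V-\widehat V\|_F$, so for small $\eta$
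\[
\|\bar V-V\|_F^2\le512\,C_1^2\eta^2\le\eta/2\le1/16.
\]
Hence each class $k$ contains a node whose center $o_k$ satisfies $\|o_k-v_k\|\le\frac14n_t(k)^{-1/2}$. For $a\ne k$ it follows that $\|o_a-v_k\|^2\ge\frac9{16}[1/n_t(a)+1/n_t(k)]$. So the $o_a$ are distinct, and we give the number $a$ to the cluster with center $o_a$. Then
\[
\sum_a\frac{|\hG_a\triangle G_{t,a}|}{n_t(a)}=\sum_{k\ne a}|G_{t,k}\cap\hG_a|\Big[\frac1{n_t(a)}+\frac1{n_t(k)}\Big]\le\frac{16}9\|\bar V-V\|_F^2\le\eta.\qquad\square
\]

\pf{Lemma \ref{l:test}}
By Hoeffding's inequality and $n_{\min}\ge\sqrt n$, the following holds outside an event of probability $n^3e^{-\eta^2\sqrt n}$. For all $u\in J_{m_0}$, $i$ and $a$, at most $3\eta n_t(a)$ nodes $j\in G_{t,a}$ have $j=i$ or $(u,\{i,j\})$ of color $1$ or $2$. Also $\Ham(z_u,z_t)\le\eta n_{\min}$ for $u\in J_{m_0}$. Together with \eqref{pilot}, this gives
\begin{equation}\label{bad}
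\#\{j\in\hG_a:\ j=i,\text{ or }z_u(j)\ne a,\text{ or }(u,\{i,j\})\text{ has color 1 or 2}\}\le5\eta n_t(a)\le6\eta\hn_a.
\end{equation}

To study $\hB_m$ for $m\le m_0$, condition only on the positions and values of the entries of color $1$. Suppose that \eqref{pilot} holds and that \eqref{bad} holds with ``color 1'' in place of ``color 1 or 2''. Let $\Sigma$ be the double sum in the definition of $\hB_m(l,a)$, and let $v=\eta m\hn_l\hn_a$. All but a fraction $9\eta$ of the triples $(u,i,j)\in J_m\times\hG_l\times\hG_a$ contribute $\eta B_u(l,a)/(1-\eta)$ to its conditional mean. The others contribute between $0$ and $\eta\alpha/(1-\eta)$. Hence this mean differs from $v\bar B_m(l,a)$ by at most $12\eta\alpha v$.

Further, $\Sigma$ is a sum of independent variables in $[0,2]$, with total variance at most $4\alpha v$. By Bernstein's inequality, it is within $\eta\alpha v+3\eta^{-1}\log^2n$ of its mean, except with probability $2e^{-\log^2n}$. Since $\hn_l\ge\sqrt n/2$, a union bound gives, for all $m\le m_0$, $l$ and $a$,
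\begin{equation}\label{Bhat}
|\hB_m(l,a)-\bar B_m(l,a)|\le13\eta\alpha+\frac{n^{-1/4}}{m\hn_a}.
\end{equation}
Let $\Omega$ be the event that \eqref{pilot}, \eqref{bad} and \eqref{Bhat} hold. It has the stated probability.

The function $p\mapsto\varphi(v,p)$ is concave, and it is Lipschitz on $[0,1]$ with constant $e^{|v|}-1$. Write $X_m$ for the vector $X_m(i,\cdot)$. For $m\le m(i)$ and any $w\in\mathbb R^K$, \eqref{bad} and Jensen's inequality give
\begin{equation}\label{mgf}
\log\E_\G e^{\langle w,X_m\rangle}\le\Lambda_m(k,w)+6\eta m\,\omega(w).
\end{equation}
Every $w\in\W$ has $\sum_a(e^{|w_a|}-1)\le n^{1/4}$. So \eqref{Bhat} gives, for every label $l$,
\begin{equation}\label{plug}
\Big|m\sum_a\hn_a\varphi(w_a,\hB_m(l,a))-\Lambda_m(l,w)\Big|\le13\eta m\,\omega(w)+1.
\end{equation}
Take $\eta$ so small that $19\eta\le\sqrt\eta$. Then, for $m\le m(i)$, the variable $e^{Y_m(i,k,w)-1}$ is at most $e^{\langle w,X_m\rangle}/\E_\G e^{\langle w,X_m\rangle}$. The latter is a nonnegative martingale in $m$ with mean one. The maximal inequality and a union bound over $\W$ prove \eqref{type1}.

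For \eqref{type2}, Markov's inequality bounds the probability by $(e^{b+1}|\W|)^\theta\,\E_\G e^{-\theta Y_m(i,l,w)}$. Now apply \eqref{plug}, then \eqref{mgf} at $-\theta w$, and use $\omega(-\theta w)\le\theta\omega(w)$. \hfill$\square$

\pf{Lemma \ref{l:lep}}
Let $\Xi_0=\max_{b\le b_{\max}}(F(b)-\kappa(b))_+$, and first let $b\le b_{\max}$. If $\hat b\ge b$, then \eqref{dec} and \eqref{bhat} give
\[
\Err_t\le U(b)+F(b)+4\kappa(b)/\eta\le U(b)+5\kappa(b)/\eta+\Xi_0.
\]
If $\hat b<b$, then $\hat b+1$ violates the condition in \eqref{bhat} at some $b'\le\hat b$. By \eqref{dec} and monotonicity, $4\kappa(b')/\eta<2U(b)+2F(b')$. Hence $F(b')\le\frac\eta2[U(b)+F(b')]+\Xi_0$, and so $F(b')\le\eta U(b)+2\Xi_0$. Therefore
\[
\Err_t\le U(b)+F(b')\le(1+\eta)U(b)+2\Xi_0.
\]
For $b>b_{\max}$ we use the bound at $b_{\max}$. So the inequality of the lemma holds with $\Xi=2\Xi_0+5\kappa(b_{\max})/\eta$.

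We bound $\Xi_0$ by Finner's inequality \cite{Fin}. It states that $\E\prod f_i\le\prod(\E f_i^2)^{1/2}$ if the $f_i\ge0$ are functions of independent variables, each of which enters at most two of the functions. Given $\G$, the statistics of node $i$ depend only on row $i$ of the matrices $A_u^{(3)}$. Since $(e^2-1)/2\le4$, we get
\begin{equation}\label{finner}
\E_\G e^{F(b)}\le e^{4\E_\G F(b)},\qquad\E_\G e^{U(b)}\le e^{4\E_\G U(b)}.
\end{equation}
By \eqref{type1}, $\E_\G F(b)\le\mu_b:=ne^{-b}$. Thus $\E_\G e^{F(b)-\kappa(b)}\le e^{-4b\mu_b}\le1$, which gives the tail bound for $\Xi$. It also gives $\E_\G\Xi_0\le\sum_{b\le b_{\max}}\min(\mu_b,e^{-4b\mu_b})$. The terms with $\mu_b\le(\log n)^{-1/2}$ sum to at most $2(\log n)^{-1/2}$. In the other terms $b\mu_b\ge\frac12\sqrt{\log n}$, because either $b\ge\frac12\log n$ or $\mu_b\ge\sqrt n$. They sum to at most $b_{\max}e^{-2\sqrt{\log n}}$. \hfill$\square$

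\pf{Theorem \ref{th:upper}}
We work on $\Omega$; its complement adds at most $2n^{-\tau-1}$ to the risk. Apply \eqref{type2} with $\theta=1$ and $w=\eta\hn_{\min}(\mathbf e_k/\hn_k-\mathbf e_l/\hn_l)$. We have $\varphi(v,p)\le pv+pv^2$ for $|v|\le1$, so
\[
\Lambda_m(l,w)+\Lambda_m(k,-w)\le-m\eta\hn_{\min}(\mathbf e_k-\mathbf e_l)^\top\bar B_m(\mathbf e_k-\mathbf e_l)+4m\eta^2\alpha\hn_{\min}.
\]
The quadratic form is at least $2\alpha/C_\lambda$. Also $\omega(w)\le4\eta\alpha\hn_{\min}$, $\hn_{\min}\ge(1-\eta)n_{\min}$ and $e^2K|\W_0|\le y^3$. For small $\eta$ we may therefore use in \eqref{age}
\begin{equation}\label{q}
q_m=\min(1,\ y^3e^{b-c_1md}),\qquad c_1=\eta/C_\lambda.
\end{equation}

Put $E=\max(32L_0,c_1d)$ and $E'=\min(E,c_1Td)$. For small $\Gamma$, \eqref{cons} gives $32\log y\le E'$. It also gives $E'\le c_1m_0d$, because $m_0d\ge\min\{Td,\max(d,\eta x)\}$ and $c_1\eta x\ge32\log x$. Choose $b=\lfloor E'/4\rfloor$. Then $q_m\le e^{E'/2-c_1md}$. Using $n\le yn_{\min}$ and $n_{\min}=sx/d$, we obtain
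\[
nq_{m_0}+\kappa(b)\le Cne^{-E'/8}\le Cn_{\min}e^{-E'/16}\le Cn_{\min}e^{-c_1Td/16}+C\frac sd\,e^{-c_1d/32}.
\]
At most $\lfloor32L_0/(c_1d)\rfloor$ integers $m\ge1$ have $c_1md<E$. For the others $q_m\le e^{-c_1md/2}$, and these terms sum to at most $C(1+1/d)e^{-c_1d/2}$. If $d<1$, the terms of order $s/d$ are absorbed by the first term of $\Delta$. Hence $\E_\G U(b)+\kappa(b)\le C\Delta$. Lemma \ref{l:lep} gives the bound in expectation, and together with \eqref{finner} it gives the bound in probability.

Finally, let $d\ge C\log n$ and $b_1=\lceil(\tau+3)\log n\rceil$. By \eqref{type1}, \eqref{q} and $y\le n^2$, with conditional probability at least $1-n^{-\tau-1}$ we have $Z_1(i,z_t(i))<b_1\le Z_1(i,l)$ for all $i$ and all $l\ne z_t(i)$. Then, at every level $b\le b_1$, all nodes stop at $m=1$ and $\hz^b=z_t$. So $\hat b\ge b_1$ and $\Err_t\le4\kappa(b_1)/\eta<1$. \hfill$\square$

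\pf{Corollary \ref{cor}}
We have
\[
\Delta/n_{\min}\le CL_0e^{-L_0}\,\mathbb I(CL_0\ge d)+de^{-cd}/x+e^{-cTd}.
\]
In the first case of \eqref{cons} this is at most $Ce^{-c/\Gamma}$. In the second it is at most $C\Gamma^2\log(1/\Gamma)$. It remains to absorb the term $\log n/n_{\min}$, which matters only if $d<C\log n$. In that case \eqref{cons} gives $\Gamma\ge\min(1/d,x^{-1/2})\ge c(n_{\min}\log n)^{-1/2}$. The function $v^2\log^2(1/v)$ increases on $(0,1/e)$ and $n_{\min}\ge\sqrt n$, so $\Gamma^2\log^2(1/\Gamma)\ge c\log n/n_{\min}$. The last claim is a union bound. \hfill$\square$

\pf{Theorem \ref{th:lower}}
Let $k$ be a smallest class and $l$ any other class. Let $B$ equal $\alpha/2$ times the identity matrix, except that $B(k,l)=B(l,k)=B(l,l)=\alpha/4$. Its eigenvalues lie in $\{\alpha/2,\alpha(3\pm\sqrt5)/8\}$. Rows $k$ and $l$ differ only in column $k$.

For a visit of length at most $m$, $\LL$ is therefore a sum of at most $4mn_0/3$ independent log-likelihood ratios of Bernoulli$(\alpha/2)$ to Bernoulli$(\alpha/4)$. Under $P_1$, each equals $\log2$ with probability $\alpha/2$ and lies in $[-\alpha/2,0]$ otherwise. So each has mean and second moment at most $\alpha/2$, and $\LL$ has mean and variance at most $md$.

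The second bound of Lemma \ref{l:low}(ii) now gives the last two terms. For one we take $s$ copies of $\{t\}$, and for the other $\lfloor n_0/3\rfloor$ copies of $\{1,\ldots,T\}$.

For the first term, assume $m=\lfloor L_0/(8d)\rfloor\ge1$ and take the staggered family of length $m$. Then $N\le n_0L_0e^{-L_0}/8$ and $g\ge e^{L_0/2}$. With $\xi=L_0/4$, Chebyshev's inequality gives $P_1(\LL>\xi)\le8/L_0\le1/4$. The risk is at least $N(3/4-e^{-8})\ge N/2$. \hfill$\square$

\pf{Theorem \ref{th:sharp}}
By (A3), any two rows of $B_t$ differ by at least $\alpha/C_\lambda$ in some entry. Together with (A4), this gives $D_{kl}\asymp D\asymp n\alpha$. Hence $\Gamma=O(1/(TD)+e^{-L/2})\to0$. Below, the constants in $O(\cdot)$ do not depend on $\eta$, and all estimates are uniform over $\Z_\pi$.

\emph{Upper bound.} By \eqref{asy}, $m_0/h\to\infty$. So $m_1=\lceil\sqrt{m_0h}\rceil$ satisfies $m_1/h\to\infty$ and $m_1=o(m_0)$, and in particular $m_1=o(T)$. For $m\le m_1$, (A1) gives $\|\bar B_m-B_t\|_\infty=o(\alpha)$. For $k\ne l$ put
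\[
w_a^*=\log\frac{B_t(k,a)(1-B_t(l,a))}{B_t(l,a)(1-B_t(k,a))}.
\]
Then $w_a^*B_t(k,a)-\varphi(w_a^*,B_t(l,a))=\mathrm{kl}(B_t(k,a),B_t(l,a))$. The vector $w^*$ is bounded by (A4). For small $\eta$, some $w\in\W_1$ is therefore within $\eta$ of $w^*$ in every coordinate.

Apply \eqref{type2} with this $w$ and $\theta=\sqrt\eta$. On $\Omega$ we have $\hn_a=(1+O(\eta))\pi_an$ and $\omega(w)=O(D)$. Also $\varphi(-\theta w_a,p)\le-\theta w_ap+O(\theta^2\alpha)$ for $p\le\alpha$. So for $m\le m_1$ we may take
\[
q_m=\min\big\{1,\ C\exp\big(\sqrt\eta\,[b-(1-\delta_1)mD]\big)\big\},
\]
where $0<\delta_1=O(\sqrt\eta)$ does not depend on $n$, and $\delta_1\le1/8$.

Let $b=\lceil(1+\delta_1)L\rceil$. Since $ne^{-L}=s/D$ and $m_1D/L\to\infty$, both $\kappa(b)$ and $nq_{m_1}$ are $o(sh)$. For $m>(1+4\delta_1)h$ we have $(1+\delta_1)L\le(1-2\delta_1)mD$, so $q_m\le Ce^{-\sqrt\eta\,\delta_1mD}$. These terms sum to at most $C(1+1/D)e^{-\sqrt\eta\,\delta_1L}=o(h)$. By \eqref{age} and Lemma \ref{l:lep},
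\[
\E\,\Err_t\le(1+\eta)\,s\lfloor(1+4\delta_1)h\rfloor+o(sh).
\]

\emph{Lower bound.} Take $z^0$ with class sizes within $1$ of $\pi_an$, and a pair with $D_{kl}=D$. For a small $\delta_2>0$, use the staggered family of length $m=\lfloor(1-\delta_2)h\rfloor\ge1$. Then $N\le\zeta^2n$, so $\Z_0\subset\Z_\pi$ for large $n$, and $g\ge ce^L/L$. Since $m=o(T)$, under $P_1$ the variable $\LL$ has mean at most $(1+o(1))mD\le(1-\delta_2+o(1))L$ and variance $O(L)$. Lemma \ref{l:low}(ii) with $\xi=(1-\delta_2/2)L$ and Chebyshev's inequality give
\begin{equation}\label{lowsharp}
\R_t(\Z_\pi)\ge(1-o(1))\,s\lfloor(1-\delta_2)h\rfloor .
\end{equation}
As $\eta$ and $\delta_2$ are arbitrarily small, both claims follow. \hfill$\square$

\pf{Theorem \ref{th:crit}}
Now $D\asymp L\to\infty$ and $D=O(\log n)$. Hence $\alpha D\to0$, $\zeta D\to0$ and $e^{-CD}\le s/n\le e^{-cD}$.

\emph{Step 1: the Poisson experiment.} Fix $k\ne l$. For $\lambda\in[0,1]$ put
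\[
\Psi(\lambda)=-\log\int dQ_k^\lambda\,dQ_l^{1-\lambda},\qquad f_j(\lambda)=j\Psi(\lambda)-(1-\lambda)L,
\]
and denote the maxima of these functions by $\Psi^*$ and $f_j^*$. We have $\Psi(0)=\Psi(1)=0$, $\Psi'(1)=-D_{kl}+o(1)$ and
\[
-\Psi''(\lambda)=\sum_a\mu(k,a)^\lambda\mu(l,a)^{1-\lambda}\log^2\frac{\mu(k,a)}{\mu(l,a)}\asymp D.
\]
In particular $\Psi^*\asymp D$. Let $\LL_j$ be the log-likelihood ratio of $Q_k$ to $Q_l$ based on $j$ independent observations. By Chernoff's bound,
\begin{equation}\label{cher}
Q_l(\LL_j\ge L)\le e^{-L-f_j^*},\qquad Q_k(\LL_j<L)\le e^{-f_j^*},\qquad Q_k(\LL_1\le0)\le e^{-\Psi^*}.
\end{equation}

Let $\lambda$ maximize $f_1$; it is positive because $f_1'(0)>0$. Put $Y=\LL_1-L$, and let $\widetilde\E$ refer to the law proportional to $e^{-(1-\lambda)Y}Q_k$. Either $\widetilde\E Y=0$, or $\lambda=1$ and $\widetilde\E Y\le0$. In both cases
\[
\int\min(e^LdQ_l,dQ_k)=e^{-f_1^*}\,\widetilde\E\min(e^{-\lambda Y},e^{(1-\lambda)Y})\ge e^{-f_1^*}\,\widetilde\E e^{-|Y-\widetilde\E Y|}\ge e^{-f_1^*-O(\sqrt D)},
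\]
by Jensen's inequality. Since $n=e^Ls/D$, it follows that
\begin{equation}\label{Vlow}
\V\ge\int\min(n\pi_l\,dQ_l,\ s\,dQ_k)\ge s\,e^{-f_1^*-O(\sqrt D)}\ge ne^{-CD}.
\end{equation}

If $h_0\le1$, then moreover
\begin{equation}\label{gap}
\min(f_2^*,\Psi^*)\ge f_1^*+cD.
\end{equation}
Indeed, $f_2\ge2f_1$ gives $f_2^*-f_1^*\ge f_2^*/2$, and $f_2^*\ge cD$ because $f_2(1)=0$, $f_2'(1)\le-D/2$ and $|f_2''|\le CD$. Also $\Psi(\lambda)\le C(1-\lambda)L$, so $f_1\le(1-c)\Psi$.

\emph{Step 2: Poisson approximation.} Let $X$ be a sum of independent Bernoulli$(p_i)$ variables with $p_i\le\alpha$ and $\sum p_i=\mu+o(1)$, where $\mu\asymp D$. Then $\PP(X=j)=e_j\prod(1-p_i)$, where $e_j$ is the $j$-th elementary symmetric polynomial in the numbers $p_i/(1-p_i)$. It satisfies $(e_1-2j\alpha)_+^j\le j!\,e_j\le e_1^j$. Hence, for every large constant $A$,
\[
\PP(X=j)=(1+o(1))\,e^{-\mu}\mu^j/j!\quad\text{uniformly in }j\le AD,\qquad\PP(X>AD)\le e^{-AD}.
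\]
The same holds for a Poisson variable with mean $\mu+o(1)$. Now take a $[0,1]$-valued function of a bounded number of independent variables of this kind. Replacing them by their Poisson approximations changes its expectation by a factor $1+o(1)$ and an additive term $O(e^{-AD})$. By \eqref{Vlow}, $ne^{-AD}=o(\min(s,\V))$ for large $A$.

\emph{Step 3: the estimator.} Let $R=\lceil h_0\rceil$ and $J=\{t-R,\ldots,t+R\}$. Apply Algorithm 1 to $A_1,\ldots,A_{t-R-2}$ at the last of these times, and call the result $\tilde z$. For this run $\Delta=O(s)$, because $t\to\infty$. After the best permutation of the labels of $\tilde z$, call node $i$ \emph{quiet} if $z_u(i)=\tilde z(i)$ for $t-R-1\le u\le t+R$. By Theorem \ref{th:upper} and (A2), the number of other nodes has mean $O(s)$, and it is $O(s+\log n)=o(n/D)$ with probability at least $1-n^{-\tau}$.

Estimate $\pi$ by the class proportions of $\tilde z$. Estimate $\mu(k,a)$ by the average number of neighbors in $\tilde z^{-1}(a)$ that the nodes of $\tilde z^{-1}(k)$ have in $A_{t-R-1}$. By Bernstein's inequality and $DT^{-\beta}\to0$, the errors of these estimates are $o(1/D)$ and $o(1)$, respectively, with probability at least $1-2n^{-\tau}$. We take $\tau$ so large that $n^{1-\tau}=o(\min(s,\V))$.

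Condition on the snapshots before $J$. For $u\in J$, let $\mathbf x_u(i)$ be the vector of the numbers of neighbors of $i$ at time $u$ in the classes of $\tilde z$. The rules below are built from the estimated parameters. By Step 2, we may compute their errors as if the vectors $\mathbf x_u(i)$, $u\in J$, had the estimated Poisson laws with labels $z_u(i)$. Passing to the estimates changes $p$ and $\Psi$ by $o(1)$, and changes $\V$ by a factor $1+o(1)$, again by Step 2. So we keep the notation $\pi$, $Q_k$.

For node $i$ we test the label $l=\tilde z(i)$. If it is accepted, we output $l$. Otherwise we output the maximum likelihood label based on $\mathbf x_t(i)$. The \emph{$j$-test} rejects if $\LL_j\ge L$ for some $k\ne l$ on some interval of length $j$ that contains $t$. A quiet node is misclassified only if its label is rejected. Any other node is misclassified only if a wrong label is accepted or the maximum likelihood label is wrong. By \eqref{cher}, the last event contributes $O(s)\sum_{k\ne l}e^{-\Psi^*}$ to the risk.

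\emph{Step 4: part (a).} Reject if the $m$-test or the $(m+1)$-test rejects. Quiet nodes contribute $O(ne^{-L})=o(s)$, and the maximum likelihood errors also contribute $o(s)$. Consider a node with $z_t(i)\ne\tilde z(i)$. Let $\{t-a,\ldots,t+a'\}$ be the largest interval in $J$ around $t$ on which its label is constant. By the central limit theorem, the probability of acceptance is at most $o(1)$ plus
\[
1\ \text{ if } a+a'\le m-2,\qquad p\ \text{ if } a+a'=m-1,\qquad0\ \text{ if } a+a'\ge m.
\]
In each case this number is at most $\chi_a+\chi_{a'}$, where
\[
\chi_a=\max(m-1,mp)\,\frac{(m-1-a)_+}{m(m-1)}.
\]
By (A2), at most $s$ nodes have a given value $a<m$, and at most $s$ have a given value $a'<m$. So the risk is at most $2s\sum_{a\ge0}\chi_a+o(s)=s\max(m-1,mp)+o(s)$.

Conversely, \eqref{lowsharp} holds for every $h_0>1$ and gives the lower bound $(1-o(1))s(m-1)$. Next use the staggered family of length $m$ and a pair $(k,l)$ that attains $p$. Again $\Z_0\subset\Z_\pi$. Under $P_1$, $\LL$ is a sum of independent bounded variables with mean $mD_{kl}+o(1)$ and variance $(1+o(1))m\sigma_{kl}^2\asymp D$. Take $\xi=\log(g/D)=L+O(\log D)$. Lemma \ref{l:low}(ii) and the Berry--Esseen theorem give the lower bound $sm(p-o(1))$.

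\emph{Step 5: part (b).} Let $\phi_1,\ldots,\phi_K$ attain $\V$. Reject if $\phi_l$ rejects on $\mathbf x_t(i)$ or if the $2$-test rejects. The rejections of quiet nodes by the tests $\phi_l$ contribute at most $n\sum_l\pi_lQ_l\phi_l$. At most $s$ nodes have $z_{t-1}(i)\ne z_t(i)$, and their wrong acceptances contribute at most $s\max_{k\ne l}Q_k(1-\phi_l)$. These two bounds add up to $\V$.

Every other node has a constant label on $\{t-1,t\}$, where the $2$-test applies. By \eqref{cher}, all remaining errors contribute $O(s)\sum_{k\ne l}(e^{-f_2^*}+e^{-\Psi^*})$. This is $o(\V)$ by \eqref{Vlow} and \eqref{gap}.

For the lower bound, note that the tests form a compact convex set in the product topology. The minimax theorem gives a probability vector $(\varrho_{kl})_{k\ne l}$ such that
\[
\V=\sum_l\V_l,\qquad\V_l=\int\min\Big(n\pi_l\,dQ_l,\ s\sum_{k\ne l}\varrho_{kl}\,dQ_k\Big).
\]
Fix $\delta>0$ and take $z^0$ as in the proof of Theorem \ref{th:sharp}. Let each node of class $l$ independently visit class $k$, at time $t$ only, with probability $(1-\delta)s\varrho_{kl}/(n\pi_l)$. Condition on there being at most $s$ visits. This prior is supported on $\Z_\pi$, and by Lemma \ref{l:low}(i) we may use the loss $\Ham$.

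Fix a node $i$ of class $l$ and reveal all other labels. As $s\to\infty$, with probability $1-o(1)$ the other nodes make fewer than $s$ visits. The conditioning then leaves the law of $z_t(i)$ unchanged. The numbers of neighbors of $i$ in the revealed classes at time $t$ are sufficient for $z_t(i)$. By Step 2, even the decision whether $z_t(i)=l$ is wrong with probability at least $(1-\delta-o(1))\V_l/(n\pi_l)-O(e^{-AD})$. Summing over $i$ and letting $\delta\to0$ completes the proof. \hfill$\square$

\subsection{Proofs of the auxiliary lemmas}\label{s:aux}

\pf{Lemma \ref{l:conc}}
Write $S=S_r^{(1)}$ and $\nu=\nu_r$. We use two published bounds, in which $c$ and $C$ are absolute.

(LLV) \cite[Theorem 2.1]{LLV}. Let $A$ be an adjacency matrix with independent edges, let $d_0=n\max\E A(i,j)$, and let $\tau'\ge1$. With probability at least $1-n^{-\tau'}$ the following holds. If the weights of the edges incident to any set of at most $10n/d_0$ vertices are reduced, and the resulting matrix $A'$ has maximal degree $d'$, then $\|A'-\E A\|\le C\tau'^{3/2}(\sqrt{d_0}+\sqrt{d'})$.

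(BvH) \cite[Corollary 3.12 and Remark 3.13]{BvH}. Let $X$ be symmetric with independent centered entries, $|X(i,j)|\le\sigma_*$ and $\max_i\sum_j\E X(i,j)^2\le\sigma^2$. Then $\PP(\|X\|\ge C\sigma+v)\le ne^{-cv^2/\sigma_*^2}$ for $v\ge0$.

Suppose first that $\nu\le n^{1/4}$, and let $j_0=\lceil n/\nu\rceil$. If $j_0$ given rows have sums above $20\nu$, their nodes are incident to at least $10\nu j_0$ edges, counted with multiplicity. The mean of this number is at most $\nu j_0$. By Chernoff's bound and a union bound, such rows exist with probability at most $(e\nu)^{j_0}e^{-10\nu j_0}\le e^{-9n}$. So we may assume that at most $n/\nu$ rows are removed.

Write $S=S'+S''$ with $S'(i,j)=\min(S(i,j),1)$. Then (LLV) applies to $S'$, with $d_0\le\nu$ and $d'\le20\nu$. For integers $v\ge1$ we have $\PP(S''(i,j)\ge v)\le(r\alpha)^{v+1}\le n^{-3(v+1)/4}$. Hence, for large $n$, each row sum $\Sigma$ of $S''$ has $\E\Sigma\le1$ and $\E n^{\Sigma/4}\le(1+2n^{-5/4})^n\le2$. So all row sums are at most $4(\tau+5)$ with probability at least $1-2n^{-\tau-4}$. The norm of a symmetric nonnegative matrix is at most its largest row sum, and the claim follows in this case.

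Now let $\nu>n^{1/4}$. With probability at least $1-ne^{-\nu}$, no row is removed. The entries of $S-\E S$ have variance at most $\nu/n$. By Bernstein's inequality, each exceeds $\sqrt{\nu/\log n}$ in absolute value with probability at most $e^{-n^{1/9}}$. Set such entries to zero and recenter; the recentering moves each entry by at most $ne^{-n^{1/9}}$. Then apply (BvH) with $\sigma^2=\nu$, $\sigma_*=2\sqrt{\nu/\log n}$ and $v$ a large multiple of $\sqrt\nu$. \hfill$\square$

\pf{Lemma \ref{l:low}}
(i) Suppose that some relabeling of $\hz$ is within distance $2N$ of $z^0$, and let $\hz'$ be this relabeling. Its distance to $z_t$ is at most $3N$. Every other relabeling is at distance at least $2n_0-3N\ge3N$ from $z_t$. If there is no such relabeling, then $\Err_t(\hz)>N$, and we take $\hz'=z^0$.

(ii) By (i), it suffices to bound the Bayes risk for the loss $\Ham$. Choose the visitor of each group uniformly and independently. Fix one group and reveal the choices in the others. Let $P_0$ be the law with no visitor in this group, $P^i$ the law with visitor $i$, and $p_i$ the posterior probability that $i$ is the visitor. The expected number of errors in the group is at least
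\[
\E\sum_i\min(p_i,1-p_i)\ge\E\sum_ip_i\,\mathbb I(p_i\le1/2)=\frac1g\sum_iP^i(p_i\le1/2).
\]
By a change of measure, $P^i(p_i\le1/2)\ge P^i(dP^i/dP_0\le e^\xi)-e^\xi P_0(p_i>1/2)$. The events $\{p_i>1/2\}$ are disjoint, so summing over $i$ and over the groups gives the first bound.

For the second bound, let the first node of each group make its visit with probability $1/2$, independently of the other groups. Given the other groups, this node is misclassified with probability at least $\frac12\int\min(dP_0,dP_1)$. By the Bretagnolle--Huber inequality, this is at least $\frac14\exp(-\E_{P_1}\LL)$. \hfill$\square$

\end{document}
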